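# The Limit of the Optimal Traveling Salesman Tour through Random Points in the Plane, and the Savings from Splitting It with a Drone

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to plan deliveries by a truck and a drone is to compute an optimal traveling salesman tour and then divide its customers between the two vehicles. The savings depend on the shape of the tour, whereas the classical limit theory describes only its length. We consider n independent locations with a continuous, positive density on the unit square. We prove that the optimal Euclidean tour, rescaled and followed from a random customer in a random direction, converges to an infinite random path. The law of this path does not depend on the density, it is invariant under rotations, and the path has zero speed. For a drone with unlimited range and any fixed speed ratio α, it follows that the fraction of time saved by exact partitioning converges in probability to a positive constant that depends only on α. If the truck may wait for round trips of the drone, the asymptotic savings approach 100% as α grows.

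## 1 Introduction

In the traveling salesman problem with drone (TSP-D), a truck and a drone serve a set of customers together. Agatz et al. [2016] approach this problem by routing first and clustering second. Their heuristic TSP-ep computes an optimal truck-only tour and partitions it optimally between the two vehicles without changing the order. In experiments on random instances, in which they add local search, the relative savings hardly change with the number of customers. Their results on small instances also suggest that the spatial distribution of the customers matters.

It is natural to ask whether the savings of TSP-ep converge, and on what the limit depends. For the length of the optimal tour, the answer is the theorem of Beardwood et al. [1959]. Its proof joins tours of small squares and gives no access to the order in which an optimal tour visits the customers. That order is what the drone exploits. A bend in the tour lets the truck skip a customer, and a fast drone is most useful when many consecutive customers lie close together.

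Near-optimality of the length does not settle such questions. By joining the tours of small squares row by row, as in the dissection of Karp [1977], one obtains a tour within a factor 1+ε of optimal that advances along each row at a steady rate. We show that the optimal tour does not behave in this way.

Our contributions, all for independent locations with a continuous, positive density on the unit square, are the following.

1. The empirical distribution of the rescaled k-step pieces of the optimal tour, read in both directions, converges for every k. The limit comes from one rotation invariant random path P, the same for all densities (Theorem 5.2). In particular, the distributions of rescaled edge lengths and of angles converge.
2. The path P has zero speed: the expected distance covered in k steps is o(k) (Theorem 5.3).
3. For a drone with unlimited range that is α > 0 times as fast as the truck, the time of TSP-ep divided by the truck-only time converges in probability to a constant γ(α) < 1, independent of the density (Theorem 6.1).
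4. If the truck may wait while the drone makes round trips, then splitting the same tour makes this ratio arbitrarily small on large instances, provided that α is large enough (Theorem 6.2).

Section 2 reviews earlier work and Section 3 defines the model. Section 4 collects properties of finite optimal tours. We construct the limit in Section 5, apply it to the drone in Section 6, and list open questions in Section 7.

## 2 Related Literature

Truck-and-drone routing was introduced by Murray and Chu [2015] and Agatz et al. [2016]. Worst-case guarantees are given in the latter paper and by Wang et al. [2017], Othman et al. [2017] and Morandi et al. [2023]. Carlsson and Song [2018] bound the asymptotic savings of an optimal solution when the drone can be launched anywhere. Route first-cluster second methods go back at least to Beasley [1983]. Their classical analysis for capacitated vehicles [Haimovich and Rinnooy Kan, 1985] needs only the length of the initial tour.

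Steele [1997] surveys the random Euclidean TSP. For the minimum spanning tree, a local limit was obtained by Aldous and Steele [1992], using the greedy description of the tree. The optimal tour has no such description. Rhee and Talagrand [1992] bound its number of long edges, and Frieze and Pegden [2017] use small clusters of points to constrain it locally. On physical grounds, Jacobsen et al. [2004] predict that it behaves at large scales like a dense polymer, for which k steps cover a distance of order √k. We know of no earlier proof that this distance is o(k), or that the distribution of a single edge length converges.

Several of our tools are adapted from elsewhere. Lemma 4.1 is a standard 2-opt packing argument, see Chandra et al. [1999]. Lemma 4.2 is in the spirit of Rhee and Talagrand [1992], and Lemma 4.3 uses the boundary functional of Redmond and Yukich [1994]. Lemma 5.3 adapts the argument of Imry and Ma [1975] and Aizenman and Wehr [1990] that, in two dimensions, random fluctuations in a square can outweigh its boundary; see also Dario et al. [2024]. That argument controls only first derivatives of the tour length. The main new step is Theorem 5.1, which recovers the probability of every finite piece of the tour from these derivatives.

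For weak convergence of marked point processes and the spatial ergodic theorem, we refer to Daley and Vere-Jones [2008].

## 3 Problem Definition

We make three assumptions.

1. The n locations are independent with a density f that is continuous and strictly positive on $[0,1]^2$. The first location is the depot.
2. The truck needs time $|a-b|$ to travel from a to b, and the drone needs time $|a-b|/\alpha$.
3. The drone serves one customer per flight, has unlimited range, and meets the truck only at the given locations. Service and recharging take no time.

We write $T(X)$ for the optimal tour of a finite set X and $|T|$ for the length of a tour T. For almost every X the optimal tour is unique. The optimal tour of our instance is $T_n=(r_0,r_1,\dots,r_n)$, where $r_0=r_n$ is the depot and indices are taken modulo n.

Consider a sequence $(p_0,\dots,p_k)$. An *operation* from $p_i$ to $p_j$ is of one of two kinds. It is either a single edge driven by the truck, or it has a drone node $p_m$ with $i<m<j$. In the second case its duration is

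$$\max\Big\{\frac{|p_i-p_m|+|p_m-p_j|}{\alpha},\ \text{length of }(p_i,\dots,p_{m-1},p_{m+1},\dots,p_j)\Big\}.$$

Let $h_k(p_0,\dots,p_k)$ be the least total duration of consecutive operations leading from $p_0$ to $p_k$. This is what the exact partitioning algorithm of Agatz et al. [2016] computes. The time of TSP-ep is therefore $t_n(\alpha)=h_n(r_0,\dots,r_n)$.

Throughout, $B(x,r)$ is an open disc, $U=[0,1]^2$ and $Q_R=[-R/2,R/2]^2$. The *Poisson process* has intensity one on $\mathbb R^2$. It is ergodic under translations by $s\mathbb Z^2$ for every $s>0$, and almost surely no three of its points are collinear.

## 4 Theoretical Insights

We need three properties of finite optimal tours. Long edges are rare, the part of the tour inside a square is almost optimal for that square, and an extra customer very close to an existing one rarely changes the tour.

### 4.1 Long edges

**Lemma 4.1.** *In an optimal tour, a set of diameter at most $\ell/4$ contains at most 12 nodes incident to an edge of length at least $\ell$. If all nodes lie in U, then any m edges have total length at most $36\sqrt m$.*

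*Proof.* Orient the tour and suppose that the set contains the tails of seven edges of length at least $\ell$. Two of them, $(a,b)$ and $(c,d)$ with $|a-b|\le|c-d|$, have directions within $\pi/3$ of each other. They share no node, because $|a-c|<\ell$. Moreover $|(b-a)-(d-c)|\le|c-d|$, so

$$|a-c|+|b-d|\le 2|a-c|+|c-d|<|a-b|+|c-d|.$$

A 2-opt move then shortens the tour. Hence there are at most six tails, and likewise at most six heads.

For $\ell\le\sqrt2$ we can cover U by at most $50/\ell^2$ squares of diameter $\ell/4$. Thus at most $300/\ell^2$ edges have length at least $\ell$, and the j-th longest edge has length at most $18/\sqrt j$. Summing over $j\le m$ gives the second claim. □

**Lemma 4.2.** *For all large L there is an event $K_L$, depending only on the points in $\{2<|x|<L\}$, with the following properties. Its Poisson probability tends to one as $L\to\infty$. If a finite set satisfies $K_L$, then every edge of an optimal tour with an endpoint in $B(0,2)$ is shorter than L.*

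*Proof.* Call $x\in\mathbb R^2$ a *knot* if $B(x,1/2)$ contains at least 13 points and all distinct points $a,w,b$ in $B(x,5)$ satisfy

$$|a-w|+|w-b|-|a-b|\ge\delta .$$

Fix $\delta>0$ so small that this has Poisson probability $p>0$. By Lemma 4.1 with $\ell=4$, a knot has a point $w\in B(x,1/2)$ whose two tour edges are shorter than 4. Removing w from the tour saves at least $\delta$.

Take $\lceil2\pi L\rceil$ equally spaced rays from the origin. On each ray, place test points 10 apart at distances between $L/3$ and $L/2$. Let $K_L$ be the event that every ray has a knot among its test points. The tests on one ray are independent, so $K_L$ fails with probability at most $7L(1-p)^{L/60}$.

Suppose that $K_L$ holds and that an edge of length at least L starts in $B(0,2)$. Take a knot on the ray closest to the direction of this edge, and let w be as above. Then w is within distance 3 of the edge, and its projection is at least $L/3-3$ from both ends. Inserting w into the edge costs at most $9/(L/3-3)$. For large L this is less than $\delta$, contradicting optimality. □

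### 4.2 The tour inside a square

Let Q be a square of side R with no point of X on its boundary. A *cover* of Q is a family of polygonal paths that start and end on $\partial Q$ and whose inner vertices are the points of $X\cap Q$, each used once. Let $Z_Q(X)$ be the infimum of the lengths of covers. We call a cover *near-minimal* if its length is at most $Z_Q(X)+8R$.

The *trace* of a tour consists of the edges with an endpoint in Q, cut off at $\partial Q$.

**Lemma 4.3.** *If X has a point outside Q, then the trace of an optimal tour T is a near-minimal cover.*

*Proof.* We may assume that $X\cap Q\ne\emptyset$. Replace $T\cap Q$ by any cover S together with $\partial Q$. The resulting network is connected, contains X, and has vertices of odd degree only on $\partial Q$. Doubling arcs of $\partial Q$ makes it Eulerian at a cost of at most 4R. Its length is then at least $|T|$, so $T\cap Q$ has length at most $|S|+8R$. □

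### 4.3 Adding a nearby customer

Let v be a node of T and let z be a new point. We write $T^{v,z}$ for the result of inserting z into the cheaper of the two edges at v. Ties occur only for a null set of z.

**Lemma 4.4.** *Let Y be a finite set satisfying $K_L$, and let $0<\varepsilon<1/2$. For all $v\in U$ outside an exceptional set and almost all $z\in B(v,\varepsilon)$, the tour $T(Y\cup\{v\})^{v,z}$ is optimal for $Y\cup\{v,z\}$. The area of the exceptional set is at most a number $b_{\varepsilon,L}\le1$ that depends on Y only through $Y\cap B(0,L+2)$ and tends to zero as $\varepsilon\to0$.*

*Proof.* Let T and T′ be optimal for $Y\cup\{v\}$ and $Y\cup\{v,z\}$. Then $|T'|\le|T|+2\varepsilon$. By Lemma 4.2, all neighbors of v and z in these tours lie in $B(0,L+2)$.

Suppose that z is not adjacent to v in T′, and let $a,b\in Y$ be its neighbors. Deleting z leaves a tour of length at least $|T|$, so it saves at most $2\varepsilon$. Hence

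$$0\le|v-a|+|v-b|-|a-b|\le4\varepsilon. \tag{1}$$

Now suppose that z is adjacent to v, and let a and b be the outer neighbors of this pair. Let c and d be the neighbors of v in T. Write $H_{ab}$ for the length of a shortest Hamiltonian path of Y from a to b. This number does not depend on v. We have

$$|T|=H_{cd}+|v-c|+|v-d|\ \le\ H_{ab}+|v-a|+|v-b|\ \le\ |T'|\ \le\ |T|+2\varepsilon. \tag{2}$$

If $\{a,b\}=\{c,d\}$, then $|T^{v,z}|\le|T'|$ and we are done.

In all other cases, (1) or (2) confines a function

$$|v-a|+|v-b|\qquad\text{or}\qquad|v-a|+|v-b|-|v-c|-|v-d|$$

to an interval of length at most $4\varepsilon$ that does not depend on v. These functions form a finite list determined by $Y\cap B(0,L+2)$. Each is analytic outside at most four points. It is not constant, because it is not differentiable at one of these points. Its level sets are therefore null.

Consequently, the area of the part of U that such a function maps into an interval of length $4\varepsilon$ tends to zero, uniformly over the position of the interval. Let $b_{\varepsilon,L}$ be the sum of these suprema over the list, capped at one. □

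## 5 The Limit of the Optimal Tour

We first take subsequential limits of optimal tours. We then show that all of them give the same probability to every finite path, even after conditioning on large-scale behavior.

### 5.1 Limit states

A *configuration* ω is a locally finite set $X\subset\mathbb R^2$ together with a graph on X whose components are two-way infinite paths. Traces and the insertion $\omega^{v,z}$ are defined as for tours. We view tours and configurations as marked point sets, each point being marked by the unordered pair of its neighbors.

An *admissible sequence* consists of samples of $N_i$ independent, identically distributed points and radii $w_i\to\infty$, such that the intensity of the sample ($N_i$ times its density) tends to one uniformly on $B(0,2w_i)$. Let $\mu_i$ be the law of the optimal tour of the i-th sample, translated by an independent uniform vector in $B(0,w_i)$. A *limit* is a weak limit of such laws along a subsequence.

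**Lemma 5.1.** *Every admissible sequence has a limit. Every limit μ is a translation invariant law on configurations under which X is the Poisson process. Almost surely, different components do not intersect. For each square, the trace is almost surely a near-minimal cover.*

*Proof.* On each bounded set, the translated sample converges to the Poisson process in total variation. The marks in that set are tight by Lemma 4.2, applied around finitely many centers. Hence a subsequence converges weakly. By Skorokhod's theorem, we may assume that the points in bounded sets and their neighbors converge almost surely.

The limit points are distinct, so the graph on any finite set of them eventually agrees with the tour. The limit graph therefore has all degrees equal to two and has no cycle. Its edges do not cross, since those of an optimal tour do not, and no three points are collinear. Lemma 4.3 passes to the limit by continuity. Finally, a fixed translation changes the law of the random vector by $O(1/w_i)$ in total variation, which gives invariance. □

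We call an event A *robust* if it is translation invariant and $\omega\in A$ is equivalent to $\omega^{v,z}\in A$ for every insertion. A *state* is a law $\nu=\mu(\,\cdot\mid A)$, where μ is a limit and A is a robust event with $\mu(A)>0$. Limits are themselves states.

**Observation 5.1.** *If a translation invariant law has the Poisson process as its point set, then so does this law conditioned on an event of positive probability that is invariant under $s\mathbb Z^2$.*

Indeed, the conditional probability of the event given X is an invariant function of X, and hence is constant. It follows that states have all the properties listed in Lemma 5.1.

**Lemma 5.2.** *For each state ν there is a state $\nu^+$ such that, as $\varepsilon\to0$,*

$$E_{\nu^+}\sum_{v\in X\cap U}\ \sum_{\substack{z\in X\\0<|z-v|<\varepsilon}}\varphi(v,z,\omega)\;=\;E_\nu\sum_{v\in X\cap U}\int_{B(v,\varepsilon)}\varphi(v,z,\omega^{v,z})\,dz+o(\varepsilon^2), \tag{3}$$

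*uniformly over measurable φ with $|\varphi|\le1$.*

*Proof.* First let $\nu=\mu$ be a limit. Adding one independent point to each sample gives another admissible sequence. Let $\mu^+$ be its limit along a further subsequence.

Condition on the translation, and let ψ be the intensity of the translated sample of size N. By exchangeability, the left side of (3) for the sample of size $N+1$ equals

$$\frac{N+1}{N}\,E\sum_{v\in X\cap U}\int_{B(v,\varepsilon)}\varphi\big(v,z,T(X\cup\{z\})\big)\,\psi(z)\,dz,$$

where X has size N. Here $\psi\to1$ uniformly on $B(0,2)$. Apply Lemma 4.4 to the $N-1$ points other than v. Replacing $T(X\cup\{z\})$ by $T(X)^{v,z}$ changes the expression by at most

$$2\pi\varepsilon^2\big(\Pr(K_L\text{ fails})+E\,b_{\varepsilon,L}\big)+o(1). \tag{4}$$

In (4), probability and expectation refer to the Poisson process, and the last term vanishes along the sequence.

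Let φ be continuous. Then both sums in (3) are continuous at almost every limit configuration. They are uniformly integrable, being bounded by the squared number of points in $B(0,2)$. So the two expectations in (3), for $\mu^+$ and μ, differ by at most the first term of (4). Bounded continuous functions determine the total variation norm, so the bound extends to measurable φ. Letting $\varepsilon\to0$ and then $L\to\infty$ proves (3) for μ.

Now let A be robust. Taking $\varphi=1_A$ and using Observation 5.1 gives $\pi\varepsilon^2\mu^+(A)=\pi\varepsilon^2\mu(A)+o(\varepsilon^2)$. Hence $\mu^+(A)=\mu(A)$. Applying (3) to $\varphi1_A$ proves the claim with $\nu^+=\mu^+(\,\cdot\mid A)$. □

### 5.2 All states have the same mean force

If z has neighbors a and b, the *force* at z is

$$F(z)=\frac{z-a}{|z-a|}+\frac{z-b}{|z-b|}.$$

This is the gradient of the length with respect to the position of z. We use the same definition for covers.

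**Lemma 5.3.** *Let ν and ν′ be states. For almost every X and all $z\in X$, we have $E_\nu[F(z)\mid X]=E_{\nu'}[F(z)\mid X]$.*

*Proof.* Fix a disc $D=B(x,r)$ and a number s with $D'=B(x,2r)\subset Q_s$. Fix a smooth vector field V with compact support in D, and an event G depending on the points in $Q_s\setminus D'$. Call the cell $Q_s$ *active* if G holds and $D'$ contains exactly one point z, which lies in D. Put $\xi=V(z)\cdot F(z)$ if the cell is active, and $\xi=0$ otherwise. By translation, these definitions apply to every cell of the tiling $Q_s+s\mathbb Z^2$.

We claim that $E_\nu\xi=E_{\nu'}\xi$. Suppose instead that $E_\nu\xi>a>b>E_{\nu'}\xi$. Let $Q=Q_R$ consist of $M=(R/s)^2$ cells. The *slope* of a cover of Q is the sum of ξ over these cells, computed with the forces of that cover. Let $\mathcal E_R$ be the event that Q has both a near-minimal cover of slope at least $aM$ and a near-minimal cover of slope at most $bM$. This event depends only on X.

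*Step 1: the Poisson probability of $\mathcal E_R$ tends to one.* Under ν, the cell averages of ξ converge almost surely by the ergodic theorem. The event that their limit exceeds a has positive probability and is invariant under $s\mathbb Z^2$. Conditioned on it, X is still Poisson, and with probability tending to one the trace is a near-minimal cover of slope at least $aM$. The same argument for ν′ provides the second cover.

*Step 2: moving the points.* Let $X_t$ be obtained by moving the point z of each active cell of Q along the flow of V for time t. This does not change which cells are active. Given the active cells and all other points, the moving points are independent and uniform in their discs. After the flow, each has density $1+O(t)$ relative to the uniform law. This density has mean one, so its second moment is at most $1+Ct^2$. Hence the law of $X_t$ has a density relative to that of X with second moment at most $(1+Ct^2)^M$.

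Take $t=\kappa/R$ with κ fixed. The second moment then stays bounded as $R\to\infty$. By the Cauchy–Schwarz inequality and Step 1, $X_t$ also satisfies $\mathcal E_R$ with probability tending to one. For large R we can thus choose X such that both X and $X_t$ satisfy $\mathcal E_R$.

*Step 3: comparing covers.* When a cover is carried along by the flow, the derivative of its length is its slope. Every segment at a moving point has length at least r, so the second derivative is $O(M)$. Carry the cover of small slope forward from X, and the cover of large slope backward from $X_t$. This gives

$$Z_Q(X_t)\le Z_Q(X)+8R+bMt+O(Mt^2),$$
$$Z_Q(X)\le Z_Q(X_t)+8R-aMt+O(Mt^2).$$

Adding the two inequalities yields $(a-b)\kappa R/s^2\le16R+O(1)$. For $\kappa>16s^2/(a-b)$ and large R this is false, which proves the claim.

Now keep D fixed and vary s, G and V. The events G generate all events outside $D'$, and the fields V determine vector measures on D. So the two conditional means agree almost surely whenever z lies in D and is the only point in $D'$. Every point of X is of this kind for some disc with rational center and radius. □

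### 5.3 From forces to paths

For a sequence p of distinct points of X, let $q_\nu(p)$ be the conditional probability under ν, given X, that consecutive points of p are adjacent.

To determine $q_\nu$, we place an extra customer z next to a customer v. The edge into which z is inserted depends on both neighbors of v. A path that starts at z therefore carries information about one more edge than it contains. We extract this information by varying the direction of $z-v$.

**Observation 5.2.** *Let $d_1,d_2,\dots$ be pairwise non-parallel nonzero vectors, and let $a_0,a_1,\dots$ be absolutely summable numbers or vectors. If $a_0+\sum_{m\ge1}a_m1[u\cdot d_m>0]=0$ for almost every unit vector u, then $a_m=0$ for all $m\ge1$.*

To verify this, note that the series converges uniformly. At a unit vector orthogonal to $d_m$, all other terms are continuous, so the two one-sided limits of the sum differ by $\pm a_m$.

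**Theorem 5.1.** *Let ν and ν′ be states. For almost every X, we have $q_\nu(p)=q_{\nu'}(p)$ for every finite sequence p of distinct points of X.*

*Proof.* We use induction on the number of edges of p, for all pairs of states at once. Write $\Delta=q_\nu-q_{\nu'}$. For $v\in X$, put $e(a)=(a-v)/|a-v|$.

Let $z=v+\eta u$ with $|u|=1$. Inserting z into the edge $\{v,b\}$ costs $\eta(1-u\cdot e(b))+O(\eta^2)$. So if v has neighbors a and b, then for almost every u and all sufficiently small $\eta>0$,

$$z\text{ is inserted into }\{v,b\}\iff u\cdot\big(e(b)-e(a)\big)>0. \tag{5}$$

We apply Lemma 5.2 to functions of the form

$$\varphi(v,z,\omega)=\chi\Big(v,\ X\setminus\{z\},\ \frac{z-v}{|z-v|}\Big)\,W(v,z,\omega).$$

Here χ is an arbitrary bounded measurable function, and W is a bounded function whose conditional mean given X is already known to be the same in all states. The left side of (3) is then the same for $\nu^+$ and $\nu'^+$.

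Suppose that $W(v,v+\eta u,\omega^{v,v+\eta u})$ tends to $W_0(v,u,\omega)$ as $\eta\to0$, for almost every u. Divide (3) by $\pi\varepsilon^2$ and use dominated convergence. Since χ is arbitrary, we obtain

$$E_\nu[W_0(v,u,\omega)\mid X]=E_{\nu'}[W_0(v,u,\omega)\mid X] \tag{6}$$

for almost all X and u and all $v\in X\cap U$. By translation invariance, (6) holds for all $v\in X$.

*Two edges.* By Lemma 5.3 we may take $W=F(z)$, one coordinate at a time. If v has neighbors a and b, then (5) gives

$$W_0=u-e(a)-\big(e(b)-e(a)\big)\,1\big[u\cdot(e(b)-e(a))>0\big].$$

So (6) says that

$$\sum_{\{a,b\}}\Delta(a,v,b)\,\big(e(b)-e(a)\big)\,1\big[u\cdot(e(b)-e(a))>0\big]$$

is almost everywhere constant in u, where each pair is listed in one fixed order. The coefficients are absolutely summable, because $\sum_{\{a,b\}}q_\nu(a,v,b)=1$ for every state. The vector $e(b)-e(a)$ is perpendicular to the bisector of the angle $avb$, and almost surely different pairs have different bisecting lines. Observation 5.2 gives $\Delta(a,v,b)=0$. Summing over a settles sequences with one edge as well.

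*From j edges to j+1 edges.* Fix distinct positive integers $m_1,\dots,m_j$. Let $y_i$ be the $m_i$-th nearest point to v, ignoring v and z. By the induction hypothesis, we may take W to be the indicator that $(z,y_1,\dots,y_j)$ is a path.

In $\omega^{v,z}$ this event occurs exactly when $(v,y_1,\dots,y_j)$ is a path of ω and z is inserted into $\{v,y_1\}$. We split according to the other neighbor a of v, which is none of the $y_i$ because ω has no cycle. Then (5) and (6) give

$$\sum_a\Delta(a,v,y_1,\dots,y_j)\,1\big[u\cdot(e(y_1)-e(a))>0\big]=0$$

for almost every u. The coefficients are again absolutely summable. The points $e(a)$ are distinct points of the unit circle, so the chords $e(y_1)-e(a)$ are pairwise non-parallel. By Observation 5.2, all coefficients vanish. The countably many choices of $m_1,\dots,m_j$ account for every sequence with $j+1$ edges. □

### 5.4 A law of large numbers for the shape of the tour

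Let g be a bounded measurable function of a sequence $(P_j)_{j\in\mathbb Z}$ with $P_0=0$. For $v\in X$, translate v to the origin and let $\bar g(v)$ be the average of g over the two ways of reading the path through v. The formula

$$E\,g(P)=E_\nu\sum_{v\in X\cap U}\bar g(v) \tag{7}$$

defines a random path P. By Theorem 5.1, its finite-dimensional distributions, and hence its law, are the same for every state ν.

**Theorem 5.2.** *Let f be continuous and positive on U. For every k, every bounded continuous function g of $(P_j)_{|j|\le k}$ and every continuous function ρ on U,*

$$\frac1{2n}\sum_{i=0}^{n-1}\sum_{\sigma=\pm1}\rho(r_i)\,g\Big(\big(\sqrt{nf(r_i)}\,(r_{i+\sigma j}-r_i)\big)_{|j|\le k}\Big)\ \longrightarrow\ E\,g(P)\int_U\rho f$$

*in probability. The law of P does not depend on f, is invariant under rotations, and has stationary increments.*

*Proof.* First let g have compact support, and put $g_0=g-E\,g(P)$.

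Let μ be a limit. By the spatial ergodic theorem, the averages $S_R=R^{-2}\sum_{v\in X\cap Q_R}\bar g_0(v)$ converge almost surely and in $L^1$. Consider the event that $|X\cap Q_R|/R^2\to1$ and $\lim S_R>0$. It is robust, since a translation changes $o(R^2)$ terms and an insertion changes boundedly many. If it had positive probability, conditioning on it would give a state with $E\,S_R>0$ for large R. But (7) gives $E\,S_R=0$ in every state. Negative limits are excluded in the same way, so $S_R\to0$ in $L^1(\mu)$.

It follows that, for the untranslated tours of every admissible sequence,

$$\frac1{\pi w_i^2}\sum_{v\in X\cap B(0,w_i)}\bar g_0(v)\longrightarrow0\quad\text{in }L^1. \tag{8}$$

Indeed, every subsequence has a further subsequence with a limit μ. Up to an error $O(R/w_i)$ in $L^1$, the expression in (8) is the average of $S_R$ over the random translation. Its $L^1$ norm therefore has upper limit at most $E_\mu|S_R|$, and R is arbitrary.

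Let $G_i$ be the average of the two terms with index i in the theorem, with $g_0$ in place of g. Put

$$I_n(x)=\frac1{\pi\sqrt n}\sum_{i:\ r_i\in B(x,n^{-1/4})}G_i,\qquad\text{so that}\qquad\frac1n\sum_iG_i=\int_{\mathbb R^2}I_n(x)\,dx.$$

Fix x in the interior of U. Magnifying the instance around x by $\sqrt{nf(x)}$ gives an admissible sequence with $w_n=n^{1/4}\sqrt{f(x)}$. Replacing $\rho(r_i)$ and $f(r_i)$ by their values at x changes the terms of $I_n(x)$ by $o(1)$ uniformly. So (8) gives $E|I_n(x)|\to0$.

These expectations are uniformly bounded and vanish farther than $n^{-1/4}$ from U. By dominated convergence, $n^{-1}\sum_iG_i\to0$ in $L^1$. Since $n^{-1}\sum_i\rho(r_i)\to\int\rho f$, the claim follows for compactly supported g. For general g, multiply by a continuous, compactly supported cutoff with values in $[0,1]$ and with mean close to one under P. The claim for the cutoff itself bounds the error.

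Rotating an admissible sequence gives an admissible sequence, and in (7) we may replace U by any square of unit area. This proves rotation invariance. Finally, for uniform f, the increments of $T_n$ read from a uniform index in a uniform direction are stationary, and this passes to the limit. □

### 5.5 The limit path has zero speed

Rotation invariance alone does not prevent P from traveling in a uniformly random direction. We exclude this by conditioning on the direction, which Theorem 5.1 allows.

**Theorem 5.3.** *As $k\to\infty$, we have $P_k/k\to0$ almost surely and in $L^1$.*

*Proof.* By Lemma 4.1, $|T_n|\le36\sqrt n$. Theorem 5.2 with uniform f then gives $E|P_1|\le36$. By Birkhoff's theorem, $P_k/k$ converges almost surely and in $L^1$, to the same vector for $k\to\infty$ and $k\to-\infty$. We call this vector the *velocity*. For a component of a configuration, the velocity is defined up to sign whenever the limit exists.

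Let μ be a limit. Almost surely, all nonzero velocities in a configuration are parallel. To see this, suppose that two components, parametrized by linear interpolation as $\Gamma(s)$ and $\Gamma'(t)$, have linearly independent velocities w and w′. Then

$$\Gamma(s)-\Gamma'(t)=sw-tw'+o(|s|+|t|).$$

This map has nonzero winding number on a large circle, so it has a zero. The two components would intersect, contrary to Lemma 5.1.

Suppose that the velocity of P is nonzero with positive probability. Divide the plane into four double sectors of opening $\pi/4$. For one of them, say J, the following event has positive probability under μ: some component has nonzero velocity, and all nonzero velocities lie in J. This event is robust, because an insertion shifts indices by at most one.

Conditioning on this event gives a state, in which (7) holds with the same path P. Hence the velocity of P lies in $J\cup\{0\}$ almost surely. By rotation invariance, the same holds with J rotated by $\pi/2$. The velocity is therefore zero almost surely, a contradiction. □

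## 6 Benefits of Splitting the Optimal Tour

We now return to the truck and the drone. Travel times are unbounded after rescaling, so we first extend Theorem 5.2 to them.

**Lemma 6.1.** *Let $h(p_0,\dots,p_k)$ be continuous, invariant under translation and reversal, and homogeneous of degree one. Suppose that it lies between zero and the length of the path. Then, in probability,*

$$\frac1{\sqrt n}\sum_{i=0}^{n-1}h(r_i,\dots,r_{i+k})\longrightarrow E\,h(P_0,\dots,P_k)\int_U\sqrt f .$$

*Proof.* By reversal and homogeneity, the left side is the sum in Theorem 5.2 with $g=h$ and $\rho=f^{-1/2}$. That theorem applies to $\min\{h,K\}$ for every K.

Since $|T_n|\le36\sqrt n$, only $m=O(kn/K)$ of the 2n rescaled pieces have $h>K$. Apply Lemma 4.1 separately to each direction and each position within a piece. The unscaled lengths of these pieces then sum to at most $72k\sqrt m$. So truncation changes the left side by $O(k^{3/2}K^{-1/2})$, uniformly in n. Let $K\to\infty$. □

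For $h=|p_1-p_0|$ we get $|T_n|/\sqrt n\to\beta\int\sqrt f$ with $\beta=E|P_1|>0$. Thus the mean step of P is the constant of Beardwood et al. [1959].

### 6.1 Exact partitioning at a fixed speed

**Theorem 6.1.** *Under the assumptions of Section 3, for every $\alpha>0$,*

$$\frac{t_n(\alpha)}{|T_n|}\longrightarrow\gamma(\alpha):=\inf_{k\ge1}\frac{E\,h_k(P_0,\dots,P_k)}{k\beta}$$

*in probability. The limit does not depend on f, and $1/(1+\alpha)\le\gamma(\alpha)<1$.*

*Proof.* Partitions of consecutive pieces can be concatenated, and P has stationary increments. Hence $E\,h_k$ is subadditive in k, and $E\,h_k/k\to\beta\gamma(\alpha)$.

Fix k and an offset $s\in\{0,\dots,k-1\}$. Cut $(r_0,\dots,r_n)$ at the indices congruent to s modulo k, and let $B_s$ be the sum of $h_k$ over the complete blocks. The two end pieces have at most 2k edges together, so

$$t_n(\alpha)\le B_s+36\sqrt{2k}.$$

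Conversely, take an optimal partition. Wherever an operation has a cut in its interior, let the truck serve all its nodes. If $r_m$ was the drone node, this adds at most $2|r_m-r_{m+1}|$. At most $n/k+1$ operations are affected, and their drone nodes are distinct. The new partition respects all cuts, so Lemma 4.1 gives

$$B_s\le t_n(\alpha)+72\sqrt{n/k+1}.$$

The average of $B_s$ over s differs from $k^{-1}\sum_ih_k(r_i,\dots,r_{i+k})$ by an amount bounded in n. The function $h_k$ satisfies the conditions of Lemma 6.1. Therefore $t_n(\alpha)/\sqrt n$ is within $72/\sqrt k+o(1)$ of $k^{-1}E\,h_k\int\sqrt f$, in probability. Letting $k\to\infty$ and dividing by $|T_n|/\sqrt n$ proves the convergence.

The lower bound follows from Theorem 4.1 of Agatz et al. [2016], by which $|T_n|$ is at most $1+\alpha$ times the duration of any TSP-D solution.

For the upper bound, consider the operation from $P_0$ to $P_k$ with drone node $P_1$. Its truck path is strictly shorter than $(P_0,\dots,P_k)$, because $P_0,P_1,P_2$ are not collinear. Its flight takes time $o(k)$ by Theorem 5.3, whereas the length of $(P_0,\dots,P_k)$ grows linearly by Birkhoff's theorem. So for large k, $h_k$ is below this length with positive probability. Hence $E\,h_k<k\beta$. □

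Within our class of densities, clustering of demand thus has no effect on the limiting relative savings of TSP-ep. The savings are positive even if the drone is much slower than the truck.

### 6.2 Fast drones

In the partitions above, the truck visits at least every second customer. The TSP-D also lets the truck wait for round trips of the drone, which permits the following split of $T_n$. The truck stops only at the depot and at the nodes $r_i$ with $i\equiv s \pmod k$. At each stop, the drone serves the customers before the next stop by round trips, in tour order. Let $t_{n,k}(\alpha)$ be the duration for the best offset s.

**Theorem 6.2.** *For every $\varepsilon>0$ there are k and $\alpha_0$, independent of f, such that under the assumptions of Section 3 and for all $\alpha\ge\alpha_0$,*

$$\Pr\big(t_{n,k}(\alpha)\le\varepsilon|T_n|\big)\to1\qquad\text{as }n\to\infty.$$

*Proof.* Each stop has fewer than k flights. Each flight is at most twice as long as the piece of $T_n$ leading to the next stop. The total waiting time is therefore at most $2k|T_n|/\alpha$.

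Averaged over s, the driving time is $k^{-1}\sum_i|r_{i+k}-r_i|$, up to an amount bounded in n. Lemma 6.1 gives

$$\frac{t_{n,k}(\alpha)}{|T_n|}\le\frac{E|P_k|}{k\beta}+\frac{2k}{\alpha}+o(1)$$

in probability. By Theorem 5.3 we can choose k so that the first term is below $\varepsilon/3$. Then $\alpha_0=6k/\varepsilon$ suffices. □

## 7 Conclusions

Seen from a typical customer, the optimal tour through random points in the square has a limit. This limit does not depend on the continuous, positive density of the points, and it has neither a preferred direction nor a drift. As a result, the savings of exact partitioning converge, and a tour computed without any knowledge of the drone still allows a fast drone and a waiting truck to save almost all of the delivery time.

Several questions remain open. Our proofs give no rate of convergence in n and no numerical value of γ(α). They show that $E|P_k|=o(k)$, while the predicted order is √k. They determine the path through one customer, but not the joint law of different paths that pass near each other. It would also be valuable to analyze the local search that follows the partitioning step, and to compare γ(α) with the optimal TSP-D value.
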